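# Optimal Distribution-Free Slicing of the Kolmogorov-Smirnov Statistic via Bounded Quadratic Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

The sliced Kolmogorov-Smirnov (KS) statistic compares two planar distributions by averaging the KS statistic of their projections over all angles. In practice it is computed from $L$ angles. Because the integrand can be discontinuous and has no uniform bound on its total variation, existing distribution-free guarantees stop at the Monte Carlo rate $L^{-1/2}$. In this paper, we determine how accurate $L$ angles can be. We first prove that the integrand has quadratic variation at most $2$ for every pair of distributions. We then show that the optimal worst-case error has exact order $L^{-1}$ for randomized methods, $L^{-3/4}$ for deterministic methods, and $L^{-2/3}$ for fixed weighted averages. Stratified angles attain all three rates, whereas equally spaced angles attain only $L^{-1/2}$, even after a random rotation. For different-feature selection, the number of angles known to suffice is reduced to its square root.

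## 1 Introduction

Slicing is the comparison of two multivariate distributions through their one-dimensional projections. Hara et al. (2017) applied it to different-feature selection, the task of locating the features on which two distributions disagree. For each pair of features, they averaged the KS statistic over all projection angles. They collected the averages in a *KS-matrix* and selected features by solving a sparsest $k$-subgraph problem. The same kind of average is used to validate generative models (Grossi et al., 2024). It needs no densities, moments, or tuning.

In this paper, we ask how many angles this statistic needs and where they should be placed. Each angle costs one sort of the data, so the time to build the KS-matrix is proportional to the number $L$ of angles.

Hara et al. (2017, Theorem 2) drew the angles independently and bounded the probability of an error above $\delta$ by $2\exp(-2\delta^2L)$. Nadjahi et al. (2020) obtained the same rate $L^{-1/2}$ for general sliced divergences. More accurate schemes have been developed for the sliced Wasserstein distance (Nguyen et al., 2024; Sisouk et al., 2025; Douzal et al., 2026). There, moment conditions make the integrand Lipschitz, so that equally spaced angles give error $O(1/L)$ in the plane. Smooth densities allow still faster rates.

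These arguments do not extend to the KS statistic, whose integrand is a step function for empirical distributions. To our knowledge, neither a distribution-free rate faster than $L^{-1/2}$ nor a lower bound for general methods was known.

We make two contributions. First, we find a regularity property that holds without assumptions: the squared increments of the integrand sum to at most $2$. Drawing one angle from each of $L$ equal intervals therefore improves the tail bound to $2\exp(-\delta^2L^2)$ at no extra cost.

Second, we determine the optimal errors, with upper and lower bounds that match up to absolute constants.

| Method using $L$ angles | Worst-case error |
|---|---|
| Average over independent or equally spaced angles | $\Theta(L^{-1/2})$ |
| Best fixed angles and weights | $\Theta(L^{-2/3})$ |
| Best deterministic method | $\Theta(L^{-3/4})$ |
| Best randomized method | $\Theta(L^{-1})$ |

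**Notation:** We write $u_\theta=(\cos\theta,\sin\theta)$ and $a_+=\max\{a,0\}$. The symbol $\mathbb I$ is an indicator, $\delta_x$ is a point mass, and $\mathcal U$ is the uniform distribution on $[0,\pi]$. For a signed measure $\nu$, $\|\nu\|$ is the total mass of $|\nu|$, and $\nu(\phi)=\int\phi\,d\nu$. The letters $C$ and $c$ denote positive absolute constants whose values may change.

## 2 Preliminaries

Let $p$ and $q$ be arbitrary Borel probability measures on $\mathbb R^2$. We call the function

$$f_{p,q}(\theta):=\sup_{t\in\mathbb R}\big|(p-q)\{x:\langle x,u_\theta\rangle\le t\}\big|,\qquad\theta\in[0,\pi],$$

their *KS-profile*. It takes values in $[0,1]$ and extends $\pi$-periodically. Let $\mathcal F$ be the class of all KS-profiles. The sliced KS statistic, which Hara et al. call the modified KS statistic, is

$$g(f):=\frac1\pi\int_0^\pi f(\theta)\,d\theta .$$

Any signed measure $\nu$ with total mass zero and $\|\nu\|\le2$ defines a KS-profile. Indeed, adding $(1-\|\nu\|/2)\delta_0$ to its positive and negative parts writes it as $p-q$.

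For two distributions on $\mathbb R^D$, the off-diagonal entry $H_{ij}$ of the KS-matrix is the sliced KS statistic of the marginals on features $i$ and $j$. The diagonal holds the univariate KS statistics. The set $S^*$ of different features is assumed to be the complement of the unique $k$-set $T$ minimizing $\sum_{i,j\in T}H_{ij}$. Every other $k$-set exceeds the minimum by at least a margin $\eta>0$. The estimate $\hat S$ is obtained by minimizing the same objective for an approximation $\hat H$.

## 3 Problem Definition

**Problem 1 (Optimal Slicing).** *Approximate $g(f)$ from at most $L$ values of an unknown profile $f\in\mathcal F$, with the smallest possible worst-case error.*

We consider three classes of methods.

- A *linear rule* returns $\sum_{\ell=1}^Lw_\ell f(\theta_\ell)$, with angles and real weights fixed in advance.
- A *deterministic method* may choose each angle using the earlier values, and may return any function of the values.
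- A *randomized method* may also use random numbers.

Let $e_{\rm lin}(L)$, $e_{\rm det}(L)$, and $e_{\rm ran}(L)$ be the infimum of $\sup_{f\in\mathcal F}\mathbb E|A(f)-g(f)|$ over methods $A$ in the respective class. The first two classes give guarantees for all datasets at once, including datasets that depend on the angles.

## 4 Structure of the KS-Profile

This section gives the three properties of $\mathcal F$ that determine the answer. Proofs are deferred to Appendix A.

### 4.1 Quadratic Variation

The profile can change only when points from the two distributions exchange their projected order. The next lemma makes this quantitative.

**Lemma 1.** *Let $Y\sim p$ and $Z\sim q$ be independent, and let $s_\theta=\operatorname{sgn}\langle Z-Y,u_\theta\rangle$, with $\operatorname{sgn}0=0$. Then, for all $\theta,\theta'$,*

$$\big(f_{p,q}(\theta)-f_{p,q}(\theta')\big)^2\le\mathbb E|s_\theta-s_{\theta'}| .$$

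Two points exchange their order only once during a half-turn, which gives the following.

**Theorem 1 (Bounded quadratic variation).** *For every $f\in\mathcal F$ and all $0\le\theta_0\le\dots\le\theta_n\le\pi$,*

$$\sum_{i=1}^n|f(\theta_i)-f(\theta_{i-1})|^2\le2 .$$

*The constant $2$ is attained. With any exponent smaller than $2$, the sum is unbounded over $\mathcal F$.*

### 4.2 Covering Numbers

For a nonempty finite set $\Theta\subset[0,\pi)$, let $\mathcal N(\Theta,\epsilon)$ be the least number of maximum-norm balls of radius $\epsilon$ that cover the restrictions of $\mathcal F$ to $\Theta$.

**Lemma 2.** *For every $\epsilon>0$,*

$$\log\mathcal N(\Theta,\epsilon)\le C\big(\epsilon^{-4/3}+\log^{24}(2|\Theta|)\big).$$

The logarithm enters additively, and this keeps logarithmic factors out of the final rates.

### 4.3 Hard Profiles

Conversely, a profile can have $n^2$ spikes of height about $1/n$, arranged in $n^{4/3}$ groups that can be switched on and off separately.

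**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Let $m\ge1$ be an integer and $n=m^3$. Divide $\{0,\dots,n-1\}^2$ into $m^4$ square blocks of side $m$. There are disjoint open intervals $T_{ab}\subset(0,\pi)$, $0\le a,b<n$, each of length at least $1/(32n^2)$, such that*

$$f(\theta)=\frac{c_0}{n}\Big(2+\sum_{a,b}\sigma_{ab}\,\xi_a\,\xi'_b\,\mathbb I(\theta\in T_{ab})\Big)\quad(0<\theta<\pi),\qquad f(0)=f(\pi)=0,\tag{1}$$

*is a KS-profile for all $\xi,\xi'\in\{0,1\}^n$ and all $\sigma\in\{0,1\}^{n\times n}$ that are constant on blocks.*

## 5 Solution Algorithms

### 5.1 The Stratified Method

Let $I_\ell=[(\ell-1)\pi/L,\ \ell\pi/L)$. Algorithm 1 is classical stratified sampling (Haber, 1966).

> **Algorithm 1: Stratified Slicing**
> 1. For $\ell=1,\dots,L$, draw $\theta_\ell$ uniformly from $I_\ell$, independently.
> 2. Compute $f(\theta_\ell)$ by sorting the projected data.
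> 3. Return $\hat g_L(f)=L^{-1}\sum_\ell f(\theta_\ell)$.

**Theorem 2.** *For every $f\in\mathcal F$, the estimate $\hat g_L(f)$ is unbiased and has variance at most $1/(2L^2)$. For every $\delta>0$,*

$$\Pr\big(|\hat g_L(f)-g(f)|>\delta\big)\le2\exp(-\delta^2L^2).$$

### 5.2 The Fixed-Angle Methods

The stratified angles can also be drawn once and reused for every pair of distributions.

**Theorem 3.** *The angles of Algorithm 1 satisfy*

$$\mathbb E\sup_{f\in\mathcal F}|\hat g_L(f)-g(f)|\le CL^{-2/3},\tag{2}$$

$$\mathbb E\sup\Big\{\int|f-f'|\,d\mathcal U:\ f,f'\in\mathcal F,\ f(\theta_\ell)=f'(\theta_\ell)\text{ for all }\ell\Big\}\le CL^{-3/4}.\tag{3}$$

By Markov's inequality, a single draw satisfies both bounds, with constant $4C$, with probability at least $1/2$. Fix such a draw. The plain average is then a linear rule with error $O(L^{-2/3})$. Returning $g(f')$ for any profile $f'$ that matches the observed values is a deterministic method with error $O(L^{-3/4})$. We make no claim about the running time of the second method.

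## 6 Theoretical Analysis

Our main theorem states that none of these rates can be improved.

**Theorem 4 (Optimal rates).** *For every $L\ge1$,*

$$\frac1{32L}\le e_{\rm ran}(L)\le\frac1{\sqrt2\,L},$$

$$cL^{-3/4}\le e_{\rm det}(L)\le CL^{-3/4},\qquad cL^{-2/3}\le e_{\rm lin}(L)\le CL^{-2/3}.$$

Thus, although $g$ is linear, nonlinear processing of the values is polynomially more accurate than every weighted average. Choosing the angles adaptively gains only a constant factor.

We next return to different-feature selection. Let $\bar H$ be the exact KS-matrix of the two empirical distributions. Let $\hat H$ be obtained from it by replacing each integral with $\hat g_L$.

**Corollary 1.** *Suppose the data satisfy $\max_{i,j}|\bar H_{ij}-H_{ij}|<\eta/(4k^2)$.*

1. *If $L\ge(4k^2/\eta)\sqrt{\log(D^2/\epsilon)}$, then $\hat S=S^*$ with probability at least $1-\epsilon$ over the angles.*
2. *If $L\ge C(k^2/\eta)^{3/2}$, then the fixed angles of Section 5.2 give $\hat S=S^*$ for all such data, whatever the value of $D$.*

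The corresponding requirement of Hara et al. (2017, Corollary 1) is of order $(k^4/\eta^2)\log(D/\epsilon)$, the square of the first bound.

## 7 Relation to Current Methods

The two usual choices of angles both remain at the Monte Carlo rate.

**Proposition 1.** *Let $r=\lceil\sqrt L\rceil$.*

1. *For some profile, the average over $L$ independent uniform angles has root mean squared error $1/(4\sqrt L)$.*
2. *For each $\tau\in[0,1)$, the worst-case error of the average over the angles $(\ell-1+\tau)\pi/L$ lies between $1/(4r)$ and $\sqrt{2/L}$.*
3. *If $\tau$ is uniformly random, some profile gives an error of at least $1/(4r)$ with probability at least $1/2$.*

It therefore matters that Algorithm 1 shifts each angle independently.

Other algorithms for multivariate KS statistics maximize over half-planes (Matheny and Phillips, 2021) or orthants (Jacobs et al., 2025). They work directly on the data points and are judged by running time, so they address a different problem.

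The exponent $4/3$ in Lemma 2 comes from the discrepancy of half-planes (Alexander, 1990; Matoušek, 1995). For convex hulls of half-plane indicators, it appears in the shattering bounds of Alon et al. (2020) and the entropy bounds of Siegel and Xu (2021) and Ma et al. (2022). Lemmas 4 and 5 below are the versions of these phenomena that we need. Lemma 4 borrows multiplicative-weights compression from Hardt and Rothblum (2010) and random level selection from Rhee and Glynn (2015). Lemma 5 uses the Fourier slice theorem (Natterer, 1986). The proof of (3) is a double-sample argument as in Blumer et al. (1989). The lower bounds on $e_{\rm ran}$ and $e_{\rm det}$ use the hidden-bump method of Bakhvalov (1959).

## 8 Conclusion

We showed that every planar KS-profile has quadratic variation at most $2$, and we found the optimal error orders of linear, deterministic, and randomized slicing. In practice, the results recommend one independent angle per interval.

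The rates are worst-case, and particular distributions may be easier. Three questions remain open: an explicit set of angles attaining $L^{-2/3}$, an efficient deterministic method attaining $L^{-3/4}$ from profile values alone, and the optimal exponents in higher dimensions.

## Appendix A: Proofs of the Theorems

### A.1 Preliminaries

The supremum defining $f_{p,q}$ may be restricted to rational $t$. Hence $f_{p,q}(\theta)$ is jointly Borel in $(p,q,\theta)$, and the suprema over $\mathcal F$ below are universally measurable.

We use the following known results. A half-plane *splits* a set if it contains some but not all of its points.

**(F1) Partition theorem** (Matoušek, 1992). For every finite planar set $Y$ and integer $r\ge1$, there is a partition of $Y$ into at most $r$ classes such that the classes split by any one half-plane contain at most $C|Y|/\sqrt r$ points in total. This is the usual statement with class size $\lceil|Y|/r\rceil$. It is trivial when $r=1$ or $r\ge|Y|$.

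**(F2) Packing lemma** (Haussler, 1995; Matoušek, 1999, Chapter 5). For $0<\delta\le1$, a family of half-planes that pairwise differ on more than $\delta|Y|$ points of $Y$ has at most $C\delta^{-2}$ members.

**(F3) $\epsilon$-net theorem** (Blumer et al., 1989). For every planar distribution and $0<\epsilon\le1/2$, some set of $\lceil C\epsilon^{-1}\log(1/\epsilon)\rceil$ points meets every strip $\{t'<\langle x,u_\theta\rangle\le t\}$, $-\infty\le t'<t$, of mass greater than $\epsilon$.

**(F4) Moment inequalities.** Let $W_s$ be independent and centered, and let $\varepsilon$ be a vector of independent uniform signs.

- Rosenthal: $\mathbb E(\sum W_s)^6\le C(\sum\mathbb EW_s^2)^3+C\sum\mathbb EW_s^6$.
- Khintchine: $\mathbb E|\langle\varepsilon,v\rangle|\ge\|v\|_2/\sqrt2$.
- Dudley: if $V$ lies in the centered Euclidean ball of radius $R$ and has Euclidean covering numbers $N(r)$, then $\mathbb E\sup_{v\in V}|\langle\varepsilon,v\rangle|\le C\int_0^R\sqrt{\log(2N(r))}\,dr$.

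We also need three lemmas.

**Lemma 4.** *Let $X\subset\mathbb R^2$ have at most $M$ points, where $M\ge3$. Let $\mathcal H$ be the family of its subsets cut out by half-planes. The vectors $(\mu(h))_{h\in\mathcal H}$, where $\mu$ ranges over distributions on $X$, can be covered by $\exp(C\epsilon^{-4/3}+C\log^{24}M)$ maximum-norm balls of radius $\epsilon$.*

**Proof.** Put $\Lambda=\log M$, and note that $|\mathcal H|\le M^2$. It suffices to find $e^{Cm}$ balls of radius $Cm^{-3/4}$ whenever $m=16^j\ge\Lambda^{24}$ with $j\ge1$ an integer. We encode $\mu$ by a reference distribution, a sample, and a list of corrections.

*Step 1: Structures attached to a reference.* For each strictly positive distribution $\rho$ on $X$, fix the following objects.

Replace each $x\in X$ by $\lceil M\rho(x)\rceil$ distinct copies near $x$, forming a set $Y$ with $|Y|\le2M$. Every $h\in\mathcal H$ is cut out by a line missing $X$, so the copies can be placed to have the same memberships as $x$. Write $\operatorname{av}$ for the average over $Y$.

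By (F1) with $r=m$, choose a level-$0$ partition of $Y$. Refine it repeatedly by applying (F1) inside each class with $r=b$, where $b$ is a constant so large that $C/\sqrt b\le1/2$. Level $i$ has at most $mb^i$ classes. Those split by a given half-plane hold at most a fraction $2^{-i}\min\{1,Cm^{-1/2}\}$ of $Y$. In particular, no class is split at level $J=\lceil\log_2(2M)\rceil$.

Let $E_i$ be the operator that averages over the classes of level $i$. Put $\Delta_0=E_0$ and $\Delta_i=E_i-E_{i-1}$. Let $\beta_i\propto(i+1)^{-3}$ be a distribution on $\{0,\dots,J\}$. For a pair $e=(h,h')\in\mathcal H^2$, define

$$\psi_e=\mathbb I_h-\mathbb I_{h'}=\sum_{i=0}^J\Delta_i\psi_e,\qquad V_e=\sum_{i=0}^J\beta_i^{-1}(\Delta_i\psi_e)^2 .$$

We call the functions $|\psi_e|$ and $V_e$ *tests*. There are at most $2M^4$ tests, and they take values in $[0,B]$ with $B=C\Lambda^4$.

By (F2), for $1\le k\le3j$ there is a $2^{-k}$-net $\mathcal H_k\subset\mathcal H$ for the distance $\operatorname{av}|\mathbb I_h-\mathbb I_{h'}|$, with $|\mathcal H_k|\le C4^k$. Put $\mathcal H_0=\{\emptyset\}$. Pair each member of $\mathcal H_k$ with a nearest member of $\mathcal H_{k-1}$, and call the pair a *link of level $k$*. For each $h\in\mathcal H$, choose a nearest $h^*\in\mathcal H_{3j}$. Following links down from $h^*$ gives

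$$\mathbb I_{h^*}=\sum_{k=1}^{3j}\psi_{e_k(h)},\qquad\operatorname{av}|\mathbb I_h-\mathbb I_{h^*}|\le m^{-3/4}.$$

For a link $e$ of level $k$, write $a=k-2j$. There are at most $Cm4^a$ such links. Orthogonality gives $\sum_i\operatorname{av}(\Delta_i\psi_e)^2=\operatorname{av}\psi_e^2\le2^{1-k}$. For $i\ge1$, the function $\Delta_i\psi_e$ vanishes outside the classes of level $i-1$ split by $h$ or $h'$, so $\operatorname{av}(\Delta_i\psi_e)^2\le C2^{-i}m^{-1/2}$. Using the first bound for $i\le a_+$ and the second for $i>a_+$, we obtain

$$\operatorname{av}V_e\le Cv_k,\qquad v_k:=(1+a_+)^32^{-k}.\tag{4}$$

*Step 2: Few references suffice.* Regard $\mu$ as a distribution on $Y$ by dividing $\mu(x)$ equally among the copies of $x$. Say that $\rho$ *fits* $\mu$ if every test $\phi$ satisfies

$$\mu(\phi)\le4\operatorname{av}\phi+m^{-3/4}.\tag{5}$$

Start from the uniform distribution $\rho$. If a test $\phi$ violates (5), let $\varphi(x)\in[0,1]$ be the mean of $\phi/B$ over the copies of $x$. Since $\rho(\varphi)\le2\operatorname{av}\phi/B$, we have $\mu(\varphi)>2\rho(\varphi)+m^{-3/4}/B$. Replace $\rho$ by the distribution proportional to $\rho e^\varphi$, with its own structures. The divergence $\mathrm{KL}(\mu\|\rho)$ on $X$ decreases by

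$$\mu(\varphi)-\log\rho(e^\varphi)\ge\mu(\varphi)-2\rho(\varphi)>m^{-3/4}/B .$$

It starts at no more than $\Lambda$, so a fitting reference is reached within $\Lambda Bm^{3/4}$ updates. That reference is determined by the names of the violated tests. Hence there is a list of at most $\exp(C\Lambda^6m^{3/4})\le e^{Cm}$ references containing one that fits each $\mu$.

*Step 3: Sampling.* Let $\rho$ fit $\mu$. Draw $m$ independent pairs $(y_s,i_s)\sim\mu\otimes\beta$ and set

$$\hat\mu(\psi)=\frac1m\sum_{s=1}^m\beta_{i_s}^{-1}(\Delta_{i_s}\psi)(y_s).$$

For a class $I$ of level $i$, let $n_I$ count the indices $s$ with $i_s=i$ and $y_s\in I$. These counts determine $\hat\mu$.

For a link $e$ of level $k$, each summand has mean $\mu(\psi_e)$ and absolute value at most $C\Lambda^3$. Its second moment is $\mu(V_e)\le Cv_k$, by (4), (5), and $m^{-3/4}\le2^{-k}$. Put $R_e=\mu(\psi_e)-\hat\mu(\psi_e)$. Rosenthal's inequality gives

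$$\mathbb ER_e^6\le Cm^{-6}\big((mv_k)^3+mv_k\Lambda^{12}\big).$$

Since $mv_k\ge m^{1/4}\ge\Lambda^6$, it follows that

$$(\mathbb ER_e^6)^{1/6}\le C(1+a_+)^{3/2}2^{-a/2}m^{-3/4}.$$

Let $\tau_k=2^{-|a|/12}m^{-3/4}$, and let $z_e$ be $R_e/\tau_k$ rounded toward zero. For every outcome and every $h$, (5) gives

$$\Big|\mu(h)-\sum_{k=1}^{3j}\big(\hat\mu(\psi_{e_k(h)})+\tau_kz_{e_k(h)}\big)\Big|\le\mu(|\mathbb I_h-\mathbb I_{h^*}|)+\sum_k\tau_k\le Cm^{-3/4}.$$

Thus $\rho$ and the integer vector $((n_I),(z_e))$ determine all values $\mu(h)$ to the required accuracy.

*Step 4: Counting.* We have $|z_e|\le\min\{|R_e/\tau_k|,|R_e/\tau_k|^6\}$. Use the first bound when $a\le0$ and the second when $a>0$. The expected sum of $|z_e|$ over the links of level $k$ is then at most $Cm2^a$ and $Cm(1+a)^92^{-a/2}$, respectively.

Assign weights $w_I=1+i\log(2b)$ and $w_e=1+2a_+$. Because $\sum_ii\beta_i\le C$,

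$$\mathbb E\Big[\sum_Iw_In_I+\sum_ew_e|z_e|\Big]\le Cm,\qquad\sum_Ie^{-w_I}+\sum_ee^{-w_e}\le Cm .$$

Some outcome therefore has weighted norm at most $Cm$. For $w\ge1$, we have $\sum_{z\in\mathbb Z}e^{-w|z|}\le1+4e^{-w}$. So the number of integer vectors of weighted norm at most $Cm$ is at most $e^{Cm}\prod(1+4e^{-w})\le e^{C'm}$, where the product runs over all coordinates. Multiplying by the number of references completes the proof. $\square$

For the next lemma, fix a smooth even function $\chi$ supported in $(-1/2,1/2)$ such that $|\chi|\le1$, $\chi=1$ on $[-1/16,1/16]$, and $\int\chi=0$.

**Lemma 5.** *Let $K\ge1$ be an integer and $\sigma_{IJ}\in\{0,1\}$ for $0\le I,J<K$. There is a signed measure $\omega$ with $\|\omega\|\le CK^{3/2}$, whose projection on the first axis is zero, such that for all real $s,t$,*

$$\omega\{(x,y):y-sx\le t\}=G(s,t):=\sum_{I,J}\sigma_{IJ}\,\chi(s-J+I)\,\chi(t-I).$$

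**Proof.** Let $\gamma(\lambda)=\int e^{-\mathrm i\lambda t}\chi'(t)\,dt$. This is a Schwartz function. It is $O(|\lambda|^3)$ at zero because $\chi$ is even and has integral zero. Define

$$P_d(\lambda)=\sum_{J-I=d}\sigma_{IJ}e^{-\mathrm i\lambda I},\qquad\Phi(\zeta,\lambda)=\gamma(\lambda)\sum_{|d|<K}\chi(-\zeta/\lambda-d)P_d(\lambda),$$

with $\Phi(\zeta,0)=0$. The function $\Phi$ is supported in $|\zeta|\le K|\lambda|$ and is smooth away from the origin. Its derivatives of order at most two tend to zero at the origin, so it is $C^2$.

The $d$-th term is supported in the sector $|\zeta/\lambda+d|<1/2$, and these sectors are disjoint. Differentiating the factor $\chi$ in $\zeta$ produces a factor $-1/\lambda$. Differentiating it in $\lambda$ produces a factor $\zeta/\lambda^2=O(K/|\lambda|)$. The zero of $\gamma$ absorbs the negative powers of $\lambda$. On the $d$-th sector, for $i,j\in\{0,1\}$, we therefore have

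$$|\partial_\zeta^i(K^{-1}\partial_\lambda)^j\Phi|\le C(1+|\lambda|)^{-2}\big(|P_d|+|P_d'|/K\big).$$

By Parseval's identity, $|P_d|^2+|P_d'|^2/K^2$ has integral at most $4\pi K$ over any interval of length $2\pi$. Each sector has width $|\lambda|$ at height $\lambda$, and there are fewer than $2K$ sectors. Hence each of the four functions on the left has squared $L^2$ norm at most $CK^2$.

By Plancherel's theorem, $\Phi$ is the Fourier transform of a function $\omega$ with

$$\iint(1+x^2)(1+y^2/K^2)|\omega|^2\,dx\,dy\le CK^2.$$

The function $\omega$ is real because $\Phi(-\zeta,-\lambda)=\overline{\Phi(\zeta,\lambda)}$. The reciprocal of the weight has integral $\pi^2K$, so the Cauchy-Schwarz inequality gives $\|\omega\|_{L^1}\le CK^{3/2}$.

Take $\omega$ as a density. Its image under $y-sx$ has Fourier transform $\Phi(-s\lambda,\lambda)$, which is also the Fourier transform of $\partial_tG(s,\cdot)$. Integrating in $t$ gives the identity. Its image under $x$ has Fourier transform $\Phi(\zeta,0)=0$. $\square$

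**Lemma 6.** *Let $T\subset[\pi/4,3\pi/4]$ be an open interval, possibly empty. The function $f_T$ equal to $(1+\mathbb I_T)/2$ on $(0,\pi)$ and to zero at $0$ and $\pi$ is a KS-profile.*

**Proof.** The half-planes with normal $u_\theta$, $0<\theta<\pi$, are the sets $\{y-sx\le t\}$ with $s=-\cot\theta$. Let $(b-w,b+w)$ be the set of slopes corresponding to $T$. Take

$$p=\tfrac12(\delta_{(0,0)}+\delta_{(1,b)}),\qquad q=\tfrac12(\delta_{(0,w)}+\delta_{(1,b+w)}).$$

Then $(p-q)\{y-sx\le t\}=\frac12\mathbb I(0\le t<w)+\frac12\mathbb I(b\le t+s<b+w)$. Both indicators can equal one exactly when $|s-b|<w$. The projections on the first axis agree. For empty $T$, take $w=1$ and place the second atoms of $p$ and $q$ at the same point. $\square$

### A.2 Proofs

**Proof of Lemma 1:** The claim is symmetric in $p,q$ and in $\theta,\theta'$. It therefore suffices to prove $\Delta^2\le\mathbb E|s_\theta-s_{\theta'}|$ whenever $A=\{x:\langle x,u_\theta\rangle\le t_0\}$ and

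$$\Delta:=p(A)-q(A)-f_{p,q}(\theta')>0 .$$

Let $\alpha$ and $\beta$ be the images under $\langle\cdot,u_{\theta'}\rangle$ of $p$ restricted to $A$ and of $q$ restricted to $A^{\rm c}$. For $B_t=\{x:\langle x,u_{\theta'}\rangle\le t\}$,

$$\Delta\le(p-q)(A)-(p-q)(B_t)\le p(A\setminus B_t)+q(B_t\setminus A)=\alpha(t,\infty)+\beta(-\infty,t].$$

Letting $t\to\infty$ shows that $\beta$ has mass at least $\Delta$. Let $\gamma\le\beta$ be the measure of mass $\Delta$ with distribution function $\min\{\Delta,\beta(-\infty,t]\}$. The display gives $\alpha(t,\infty)\ge\gamma(t,\infty)$ for every $t$. Taking left limits gives $\alpha[t,\infty)\ge\gamma[t,\infty)$.

On the event $\{Y\in A,\ Z\notin A\}$ we have $s_\theta=1$, and so

$$|s_\theta-s_{\theta'}|=\mathbb I(\langle Y-Z,u_{\theta'}\rangle>0)+\mathbb I(\langle Y-Z,u_{\theta'}\rangle\ge0).$$

Consequently,

$$\mathbb E|s_\theta-s_{\theta'}|\ge\int\big(\alpha(t,\infty)+\alpha[t,\infty)\big)d\beta(t)\ge\int\big(\gamma(t,\infty)+\gamma[t,\infty)\big)d\gamma(t)=\Delta^2 .$$

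The last equality follows from the symmetry of $\gamma\otimes\gamma$. $\square$

**Proof of Theorem 1:** For any vector $v$, the function $\operatorname{sgn}\langle v,u_\theta\rangle$ has total variation at most $2$ on $[0,\pi]$. Summing Lemma 1 over consecutive angles proves the bound. Equality holds for $p=\delta_{(0,0)}$, $q=\delta_{(1,0)}$, and the angles $0,\pi/2,\pi$.

The profile in the proof of Proposition 1 has $2L-1$ consecutive increments of size at least $1/(2\lceil\sqrt L\rceil)$. Letting $L\to\infty$ excludes every smaller exponent. $\square$

**Proof of Lemma 2:** It suffices to cover with radius $4\epsilon$, for $\epsilon\le1/2$. Apply (F3) to $(p+q)/2$, obtaining points $x_1,\dots,x_r$ with $r=\lceil C\epsilon^{-1}\log(1/\epsilon)\rceil$. Consider the $R=r|\Theta|$ half-planes

$$h_{i,\theta}=\{x:\langle x-x_i,u_\theta\rangle\le0\},\qquad1\le i\le r,\ \theta\in\Theta .$$

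Every set $\{\langle x,u_\theta\rangle\le t\}$ differs from some $h_{i,\theta}$, or from the empty set, by a strip that contains none of the points. Hence

$$\Big|f_{p,q}(\theta)-\max_i|p(h_{i,\theta})-q(h_{i,\theta})|\Big|\le2\epsilon\qquad(\theta\in\Theta).\tag{6}$$

Let $V\subset\{0,1\}^R$ be the set of membership patterns of points of the plane in these half-planes. We use the elementary fact that $N$ affine functions on $\mathbb R^d$ have at most $(2N+1)^d$ sign patterns. In particular, $|V|\le(2R+1)^2$.

We next count the possible sets $V$. By Helly's theorem, $V$ is determined by which triples of the half-planes and their complements have a common point. The normals are fixed. For three pairwise nonparallel boundary lines, the answer depends only on the sign of one linear form in their offsets. Otherwise it depends only on the order of the parallel lines. Thus $V$ is determined by the signs of at most $R^3$ linear forms in the $2r$ coordinates of $x_1,\dots,x_r$. There are at most $(2R^3+1)^{2r}$ possibilities.

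For each possible $V$, fix one configuration that realizes it, and a set $X$ with one point for each pattern. The vectors $(p(h_{i,\theta}))$ and $(q(h_{i,\theta}))$ are convex combinations of patterns. They are therefore lists of half-plane masses of distributions on $X$. Applying Lemma 4 to both and using (6), we obtain

$$\log\mathcal N(\Theta,4\epsilon)\le C\big(r\log(2R)+\epsilon^{-4/3}+\log^{24}(2R)\big).$$

Young's inequality gives $r\log(2R)\le r^{24/23}+\log^{24}(2R)$. Both $r^{24/23}$ and $\log^{24}r$ are $O(\epsilon^{-4/3})$, which proves the claim. $\square$

**Proof of Lemma 3:** We place dipoles on two vertical lines, so that each pair of dipoles creates a spike. A constant background hides all the spikes, and the measure of Lemma 5 lifts the selected blocks above it.

Put $K=m^2$, $\kappa=1/(16nm)$, and $w=\kappa/2$. Write $a=Im+i$ and $b=Jm+j$ with $0\le i,j<m$, so that $(I,J)$ indexes the block. Define

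$$y_a=I+\kappa a,\qquad z_b=J+\kappa nj .$$

The intervals $A_a=[y_a,y_a+w)\subset[I,I+1/16]$ are pairwise disjoint. So are the intervals $B_b=[z_b,z_b+w)\subset[J,J+1/16]$. Moreover,

$$z_b-y_a=(J-I)+\kappa(nj-a),\qquad|\kappa(nj-a)|<1/16 .$$

The integer $nj-a$ determines $j$ and $a$, and then $J-I$ determines $b$. Hence the $n^2$ differences $z_b-y_a$ are at least $\kappa$ apart. The intervals $S_{ab}=\{s:|s-z_b+y_a|<w\}$ are therefore disjoint. They have length $\kappa$ and lie in $(-K,K)$.

Let $\omega$ be given by Lemma 5 for the block values $\sigma_{IJ}$, and put

$$\nu=\omega+\sum_a\xi_a\big(\delta_{(0,y_a)}-\delta_{(0,y_a+w)}\big)+\sum_b\xi_b'\big(\delta_{(1,z_b)}-\delta_{(1,z_b+w)}\big)-2\big(\delta_{(0,-2)}-\delta_{(0,-1)}\big).$$

Its projection on the first axis is zero. Since $K^{3/2}=n$, we have $\|\nu\|\le C_0n$ for an absolute constant $C_0$. Its half-plane masses are

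$$\nu\{y-sx\le t\}=G(s,t)+\sum_a\xi_a\mathbb I(t\in A_a)+\sum_b\xi'_b\mathbb I(t+s\in B_b)-2\,\mathbb I(-2\le t<-1).$$

Here $|G|\le1$ because its terms have disjoint supports, and each of the two sums is $0$ or $1$. Fix $s$ and distinguish three cases.

- If $-2\le t<-1$, then $G$ and the first sum vanish. The mass is $-2$ or $-1$, and it is $-2$ for some such $t$.
- If both sums equal one, through indices $a$ and $b$, then $|t-I|\le1/16$ and $|s-J+I|\le1/16$. The mass is then $2+\sigma_{ab}$. Such a $t$ exists exactly when $\xi_a\xi'_b=1$ and $s\in S_{ab}$.
- In every other case, the mass lies in $[-1,2]$.

It follows that

$$\sup_t|\nu\{y-sx\le t\}|=2+\sum_{a,b}\sigma_{ab}\xi_a\xi'_b\,\mathbb I(s\in S_{ab}).$$

Multiply $\nu$ by $c_0/n$, where $c_0=2/C_0$, and push it forward by $(x,y)\mapsto(x,y/K)$. The resulting measure has total mass zero and norm at most $2$, so it defines a KS-profile. The angle $\theta$ corresponds to the original slope $s=-K\cot\theta$. Let $T_{ab}$ correspond to $S_{ab}$. Since $d\theta/ds\ge1/(2K)$ for $|s|<K$, its length is at least $\kappa/(2K)=1/(32n^2)$. $\square$

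**Proof of Theorem 2:** The estimate is unbiased because the intervals $I_\ell$ have equal length. Let $o_\ell=\sup_{I_\ell}f-\inf_{I_\ell}f$. Applying Theorem 1 to two points from each interval gives $\sum_\ell o_\ell^2\le2$. The variance is therefore at most $\sum_\ell o_\ell^2/(4L^2)\le1/(2L^2)$. Hoeffding's inequality, for independent summands with ranges of length $o_\ell/L$, gives the tail bound. $\square$

**Proof of Theorem 3:** Let $(\theta'_\ell)$ be an independent copy of the angles, and let $\Theta$ be the set of all $2L$ angles. Exchanging $\theta_\ell$ and $\theta'_\ell$ for any set of indices preserves their joint law.

*Proof of (2).* By symmetrization, with independent uniform signs $\varepsilon_\ell$,

$$\mathbb E\sup_f|\hat g_L(f)-g(f)|\le\frac1L\,\mathbb E\sup_f\Big|\sum_\ell\varepsilon_\ell\big(f(\theta_\ell)-f(\theta'_\ell)\big)\Big| .$$

Condition on the angles. By Theorem 1, the vectors $(f(\theta_\ell)-f(\theta'_\ell))_\ell$ have Euclidean norm at most $\sqrt2$. Their Euclidean covering number at radius $r$ is at most $\mathcal N(\Theta,r/(2\sqrt L))$. Dudley's inequality and Lemma 2 bound the right side by

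$$\frac CL\int_0^{\sqrt2}\Big((\sqrt L/r)^{2/3}+\log^{12}(4L)\Big)dr\le CL^{-2/3}.$$

*Proof of (3).* Let $\mathcal G=\{|f-f'|:f,f'\in\mathcal F\}$, and let $\mathcal G_0$ consist of its members that vanish at every $\theta_\ell$. For $\epsilon>0$, define

$$W_\epsilon=\max_{h\in\mathcal G_0}\#\{\ell:h(\theta'_\ell)>\epsilon\}.$$

Averaging over the primed angles gives $\mathbb E\sup_{h\in\mathcal G_0}\mathcal U(h>\epsilon)\le\mathbb EW_\epsilon/L$.

Condition on the unordered pairs $\{\theta_\ell,\theta'_\ell\}$. Cover $\mathcal G$ on $\Theta$ by $N\le\mathcal N(\Theta,\epsilon/6)^2$ balls of radius $\epsilon/3$. Let each center mark the angles at which it exceeds $\epsilon/2$. If $W_\epsilon\ge w$, then some center marks at least $w$ angles, all of them primed. For a given center, this has probability at most $2^{-w}$. The conditional mean of $W_\epsilon$ is thus at most $\sum_{w\ge1}\min\{1,N2^{-w}\}\le\log_2N+2$. By Lemma 2,

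$$\mathbb E\sup_{h\in\mathcal G_0}\mathcal U(h>\epsilon)\le\frac CL\big(\epsilon^{-4/3}+\log^{24}(4L)\big).$$

Put $i_0=\lceil\frac34\log_2L\rceil$. Every $h\in\mathcal G$ satisfies $h\le2^{-i_0}+\sum_{i=1}^{i_0}2^{-i}\mathbb I(h>2^{-i})$. The left side of (3) is therefore at most

$$2^{-i_0}+\frac CL\sum_{i=1}^{i_0}\big(2^{i/3}+2^{-i}\log^{24}(4L)\big)\le CL^{-3/4}.\qquad\square$$

**Proof of Theorem 4:** The upper bounds follow from Theorems 2 and 3, as explained in Section 5. We prove the lower bounds.

*Randomized methods.* Choose $2L$ disjoint open intervals of length $\pi/(4L)$ in $[\pi/4,3\pi/4]$. Run the method on the profile $f_\emptyset$ of Lemma 6. One of the intervals, say $T$, receives no query with probability at least $1/2$. On that event, the same random numbers produce the same output on $f_T$. Since $g(f_T)-g(f_\emptyset)=1/(8L)$, the two expected errors sum to at least $1/(16L)$.

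*Deterministic methods.* Apply Lemma 3 with the least $m$ such that $m^4\ge2L$, and set all $\xi_a=\xi'_b=1$. Run the method on the profile with $\sigma=0$. At most $L$ blocks have a queried angle in one of their intervals. Setting $\sigma=1$ on all other blocks leaves every answer unchanged. It switches on at least $n^2/2$ intervals, and so raises $g$ by at least $c_0/(64\pi n)$. One of the two errors is at least $c/m^3\ge cL^{-3/4}$.

*Linear rules.* Let $\mathcal E(f)=\sum_\ell w_\ell f(\theta_\ell)-g(f)$ and $\Delta=\sup_{f\in\mathcal F}|\mathcal E(f)|$. Apply Lemma 3 with the least $m$ such that $n^2=m^6\ge2L$, and put $e_{ab}=\mathcal E(\mathbb I_{T_{ab}})$. At least $n^2/2$ intervals contain none of the angles. For each of them, $|e_{ab}|\ge1/(32\pi n^2)$. Hence

$$\sum_{a,b}|e_{ab}|\ge\frac1{64\pi}.\tag{7}$$

Subtracting the profile with $\sigma=0$ from (1) shows that

$$\Big|\sum_{a,b}\sigma_{ab}\xi_a\xi'_be_{ab}\Big|\le2n\Delta/c_0 .$$

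This expression is linear in each of $\sigma,\xi,\xi'$, and a sign vector is a difference of two $0$-$1$ vectors. The bound therefore holds, with an extra factor $8$, when all three take values $\pm1$ and $\sigma$ is constant on blocks. Choosing the best sign for each block $Q$ gives

$$\sum_Q|Z_Q|\le16n\Delta/c_0,\qquad Z_Q:=\sum_{(a,b)\in Q}\xi_a\xi'_be_{ab}.$$

Now let $\xi$ and $\xi'$ consist of independent uniform signs. Apply Khintchine's inequality in $\xi$, then Jensen's inequality for the Euclidean norm, and then Khintchine's inequality in $\xi'$. Since $Q$ has $m^2$ entries, we obtain

$$\mathbb E|Z_Q|\ge\frac12\Big(\sum_{(a,b)\in Q}e_{ab}^2\Big)^{1/2}\ge\frac1{2m}\sum_{(a,b)\in Q}|e_{ab}| .$$

Summing over $Q$ and using (7) yields $\Delta\ge c/(nm)=c/m^4\ge cL^{-2/3}$. $\square$

**Proof of Corollary 1:** Put $\delta=\eta/(4k^2)$. By Theorem 2 and a union bound, $\max_{i,j}|\hat H_{ij}-\bar H_{ij}|\le\delta$ except with probability at most $D^2e^{-\delta^2L^2}\le\epsilon$. For the fixed angles, the same inequality always holds once $CL^{-2/3}\le\delta$. In both cases, $\max_{i,j}|\hat H_{ij}-H_{ij}|<\eta/(2k^2)$. The objective of each $k$-set changes by less than $\eta/2$, so the minimizer is unchanged. $\square$

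**Proof of Proposition 1:** For the first claim, use Lemma 6 with $T=(\pi/4,3\pi/4)$. The value $f_T(\theta)$ at a uniform angle has variance $1/16$.

The equally spaced rule has one angle in each $I_\ell$. With $o_\ell$ as in the proof of Theorem 2, its error is at most $L^{-1}\sum_\ell o_\ell\le\sqrt{2/L}$.

For the lower bounds, put $h=2\pi/L$ and take the following disjoint arcs of the unit circle:

$$A_a=[ah,\ ah+h/4]\quad(0\le a<r),\qquad B_b=[bh+h/2,\ bh+3h/4]\quad(0\le b<L,\ r\mid b).$$

There are at most $2r$ arcs, and the sums $a+b$ cover all residues modulo $L$. Let $U$ equal $1/(2r)$ on the arcs $A_a$, $-1/(2r)$ on the arcs $B_b$, and zero elsewhere. Its derivative along the circle is a signed atomic measure $\nu$ with total mass zero and $\|\nu\|\le2$. Let $f$ be its profile.

A chord with normal $u_\theta$ has endpoints at angles $\theta\pm\varphi$. If neither endpoint is an atom, the two half-planes it bounds have masses $\pm(U(\theta+\varphi)-U(\theta-\varphi))$. By right-continuity in $t$, such chords determine $f(\theta)$. The absolute mass is $1/r$ when one endpoint lies in some $A_a$ and the other in some $B_b$. Otherwise it is at most $1/(2r)$.

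The endpoint angles sum to $2\theta$, and $A_a+B_b=(a+b)h+[h/2,h]$. Consequently, $f=1/r$ on the open second half of every $I_\ell$, and $f\le1/(2r)$ on the open first half. In particular, $g(f)\le3/(4r)$.

For every $\tau\in(1/2,1)$, the rule returns $1/r$, so its error is at least $1/(4r)$. This proves the third claim. Rotating $\nu$ gives the same lower bound for any fixed $\tau$. $\square$
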